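# Limits on Sharpening the Robustness Guarantees of a Causal Energy Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local-global energy (LGE) prior of Scutari et al. (2026) is a Gibbs distribution over directed acyclic graphs (DAGs), centred on a prior DAG with $N$ nodes. Suppose that this DAG is wrong at $m$ node pairs, and write $(m/N^2)^\theta$ for the largest probability that LGE can guarantee to the true DAG. The known bounds place $\theta$ asymptotically in $[1,1+2\gamma]$, where $\gamma$ is the weight of the causal term of the energy relative to the local one. We determine how far they can be sharpened efficiently, for fixed $\gamma$, $m\le N/2$ and prior DAGs in which at most half of the node pairs are adjacent. For every $\varepsilon>0$, we locate $\theta$ in an interval of length $\gamma+\varepsilon$ in polynomial time. For $0<\varepsilon<\gamma$, achieving length $\gamma-\varepsilon$ is NP-hard when $N^{\Omega(1)}\le m=o(N)$, even with bounded in-degrees. A second gap, of size $e^{\Theta(m)}$, comes from the normalising constant and is present even when $\gamma=0$. At the recommended decay and for $m\ge N^{\Omega(1)}$, we show that approximating that constant within $e^{cm}$ is NP-hard for some $c>0$, and that the prior has no polynomial-time sampler unless NP = RP. Unconditionally, single-arc Markov chains can need $e^{cm}$ steps to mix on the prior whenever $m/\log N\to\infty$.

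**Keywords:** Directed Acyclic Graphs, Energy-Based Priors, Structural Intervention Distance, Normalising Constants, Hardness of Approximation.

## 1 Introduction

Directed acyclic graphs (DAGs) describe the structure of Bayesian networks and of causal models, and a tentative DAG is often available before any data are collected. Heckerman et al. (1995) turned such a DAG into a prior by charging a fixed penalty for each arc that departs from it. Imoto et al. (2004) and Werhli and Husmeier (2007) developed related energy priors for gene networks. To tune their strength, both replaced the normalising constant with bounds that ignore or simplify acyclicity.

Scutari et al. (2026) recently added a causal term to the energy, the Structural Intervention Distance (SID; Peters and Bühlmann, 2015). For the resulting *local-global energy* (LGE) prior, they bound from both sides the probability that can be guaranteed to the true DAG when the prior DAG has $m$ errors. Their bounds leave two gaps. The larger one, a factor $N^{\Theta(m)}$, arises because each error may invalidate the adjustment sets of two nodes or of none. The smaller one, about $2^m$ without the causal term, comes from the normalising constant. The bounds depend on the prior DAG only through its numbers of nodes and arcs. Since the whole prior DAG is known, one might hope to close both gaps by inspecting it.

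Existing complexity results do not settle whether this is possible. Optimising a decomposable score over DAGs is NP-hard (Chickering, 1996), and summing one is #P-hard (Harviainen and Koivisto, 2023). Summation and sampling take single-exponential time (Tian and He, 2009; Talvitie et al., 2019), and Harviainen and Parviainen (2025) study both under precedence constraints. The hardness proofs, however, are free to choose the data or the local scores. Here there are no data, the penalties are fixed by the calibration rules, and the mode of the distribution is given as the input. We are not aware of earlier lower bounds in this setting.

We show that half of the larger gap, on the log scale, can be closed in polynomial time (Section 3.1), and that closing any greater fraction in the worst case is NP-hard (Section 3.2). The smaller gap cannot be made subexponential in $m$ either, unless P = NP, and the same construction gives lower bounds for sampling from the prior (Section 3.3). The hardness results assume that $m$ grows at least as a power of $N$. Section 2 fixes the notation and the standing assumptions, and Section 4 discusses the scope of the results. The proofs are in the Supplementary Material.

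## 2 Background and Notation

This section recalls the LGE prior and its known guarantees, and states the complexity results that we use.

Let $\mathcal G_0=(V,A_0)$ be the prior DAG, with $N$ nodes, $P=N(N-1)/2$ node pairs and average in-degree $\bar d=|A_0|/N$. The Structural Hamming Distance $\mathsf{SHD}(\mathcal G,\mathcal G_0)$ is the number of pairs at which $\mathcal G$ and $\mathcal G_0$ differ. We call each such difference an *edit*: an addition, a deletion or a reversal.

For a node $v$ and a set $\Pi\not\ni v$, call $z\ne v$ an *error* of $(v,\Pi)$ if one of the following holds in $\mathcal G_0$:

- $z\in\Pi$ and $z$ is a descendant of $v$;
- $z\notin\Pi$ and $\Pi$ contains a node $u\neq v$ on a directed path from $v$ to $z$, or a descendant of such a node;
- $z\notin\Pi$ and $\Pi$ fails to block some path between $v$ and $z$ that is not directed from $v$ to $z$.

Let $f_v(\Pi)\le N-1$ be the number of errors. Then $\mathsf{SID}(\mathcal G,\mathcal G_0)=\sum_v f_v(\Pi_v(\mathcal G))$, where $\Pi_v(\mathcal G)$ is the parent set of $v$ in $\mathcal G$. It is known (Peters and Bühlmann, 2015; Henckel et al., 2024) that

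$$f_v(\Pi)=0\quad\text{if }\Pi\supseteq\Pi_v(\mathcal G_0)\text{ and }\Pi\text{ contains no descendant of }v\text{ in }\mathcal G_0.\tag{1}$$

LGE has a decay $\beta\ge0$ and a weight $w\in(0,1]$. We reparametrise them as

$$q=e^{-\beta w/|A_0|},\qquad \gamma=\bar d\,(1-w)/w,\qquad \lambda=N(N-1)q,$$

so that the prior is

$$\Pr(\mathcal G)=\frac1Z\,q^{\,\mathsf{SHD}(\mathcal G,\mathcal G_0)+\gamma\,\mathsf{SID}(\mathcal G,\mathcal G_0)/(N-1)}.$$

We call $Z\Pr(\mathcal G)$ the *mass* of $\mathcal G$. The purely local prior $w=1$ has $\gamma=0$. The balance point $w^*$ recommended by Scutari et al. has $\gamma=1/2$ for every $\mathcal G_0$.

**Standing assumptions.** The number $\gamma\ge0$ is a fixed rational, $1\le m\le N/2$, $1\le|A_0|\le P/2$, and $N$ is sufficiently large. A *schedule* is an integer function $m=m(N)$ in this range, computable in time polynomial in $N$, with $m(N+1)\le2m(N)$.

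The best guarantee that any decay offers against $m$ errors, and its *robustness exponent*, are

$$V(m)=\sup_{0<q\le1}\ \min_{\mathsf{SHD}(\mathcal G,\mathcal G_0)=m}\Pr(\mathcal G),\qquad \theta=\frac{-\log V(m)}{m\log(N^2/m)}.$$

Scutari et al. (2026, Theorem B.1) prove that

$$(1+q)^{P-|A_0|}\le Z\le(1+2q)^P\le e^\lambda .\tag{2}$$

Write $\varphi(\mu)=\mu[1+\log\{N(N-1)/\mu\}]$ and $m_w=(1+2\gamma)m$. Their Theorem 3.2 and Proposition C.1 give

$$e^{-\varphi(m_w)}\le V(m)\le\sup_q\,q^m(1+q)^{-(P-|A_0|)}.\tag{3}$$

The lower bound is guaranteed by the *robust decay*, at which $\lambda=m_w$. In terms of the exponent, (3) says that $1-o(1)\le\theta\le1+2\gamma+o(1)$.

Our reductions start from an undirected graph $\Gamma$ with $n$ vertices, independence number $\alpha$ and vertex cover number $\tau=n-\alpha$, together with an integer $k$.

- **(H1)** For every $\varepsilon>0$ there is a $\Delta$ such that distinguishing $\alpha\ge k$ from $\alpha\le\varepsilon k$ is NP-hard on graphs of maximum degree at most $\Delta$ (Alon et al., 1995; Trevisan, 2001). Since $\alpha\ge n/(\Delta+1)$, we may assume that $k\le n\le(\Delta+1)k$.
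- **(H2)** Consequently, there are $\Delta\ge20$ and $0<\eta\le1/8$ such that distinguishing $\tau\le k$ from $\tau\ge k+\eta n$ is NP-hard on graphs of maximum degree at most $\Delta$.

The Gap Exponential Time Hypothesis (Gap-ETH; Dinur, 2016; Manurangsi and Raghavendra, 2017) concerns 3-CNF formulas with $\nu$ clauses. It asserts that, for some $\varepsilon>0$, time $2^{\varepsilon\nu}$ is not enough to distinguish satisfiable formulas from those in which every assignment falsifies $\varepsilon\nu$ clauses. The reductions of Papadimitriou and Yannakakis (1991) have linear size. Hence, under Gap-ETH, $\Delta$ and $\eta$ can be chosen so that the problem in (H2) needs time $2^{\Omega(n)}$.

## 3 Results: The Limits of the Robustness Guarantees

We first separate the two gaps in (3). Let

$$\psi=\frac{1}{m(N-1)}\max\{\mathsf{SID}(\mathcal G,\mathcal G_0):\mathsf{SHD}(\mathcal G,\mathcal G_0)=m\}.$$

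An edit changes at most two parent sets, so $0\le\psi\le2$ by (1). Repeating the argument behind (3) with the exact value of $\psi$ gives the following.

**Lemma 3.1.** *Let $\mu=m(1+\gamma\psi)$. Then $e^{-\varphi(\mu)}\le V(m)\le8^\mu e^{-\varphi(\mu)}$. In particular, $\theta=1+\gamma\psi+O(1/\log N)$, uniformly in $\mathcal G_0$ and $m$.*

*Proof.* See Appendix A. ∎

The larger gap is therefore the uncertainty about $\psi$, which we study in Sections 3.1 and 3.2. Section 3.3 deals with the remaining factor $e^{O(m)}$.

### 3.1 Closing Half of the Gap

Deletions never create cycles, so their worst effect can be found node by node. For an integer $r\ge1$, consider the DAGs obtained from $\mathcal G_0$ by deleting at most $m$ arcs in total, and at most $r$ arcs into any one node. Let $\ell_r$ be their largest SID, divided by $m(N-1)$.

**Theorem 3.2.** *The number $\ell_r$ can be computed in time $N^{r+O(1)}$, and*

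$$\ell_r\le\psi\le\ell_r+1+1/r.$$

*Hence, for every fixed $\varepsilon>0$, an interval of length at most $\gamma+\varepsilon$ that contains $\theta$ can be computed in polynomial time. Furthermore, let*

$$\hat\mu=m\,[1+\gamma\min\{2,\ \ell_r+1+1/r\}]\le m_w .$$

*The decay at which $\lambda=\hat\mu$ gives probability at least $e^{-\varphi(\hat\mu)}$ to every DAG at SHD $m$ from $\mathcal G_0$.*

*Proof.* See Appendix A. ∎

For instance, let $\mathcal G_0$ consist of $N-1$ roots with one common child. Each deletion causes a single error, so $\ell_r\le1/(N-1)$. At the balance point, the guaranteed exponent falls from $2$ to $3/2+1/(2r)+o(1)$. The true exponent is $3/2+o(1)$, because reversing $m$ arcs causes $N-1$ errors at each of $m$ roots.

### 3.2 Hardness of Closing the Other Half

Theorem 3.2 charges the maximum of $N-1$ errors to every node that gains a parent. This looks wasteful, since acyclicity may prevent most of those changes from occurring together. However, no efficient method does better in the worst case.

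**Theorem 3.3.** *Fix $\gamma>0$, $0<\varepsilon<\gamma/2$, $\delta>0$ and a schedule with $N^\delta\le m=o(N)$. It is NP-hard to distinguish prior DAGs with*

$$\theta\ge1+2\gamma-\varepsilon\qquad\text{from those with}\qquad\theta\le1+\gamma+\varepsilon,$$

*even if all in-degrees are bounded by a constant that depends only on $\varepsilon/\gamma$.*

*Proof.* See Appendix A. ∎

The theorem has two consequences.

- Unless P = NP, the infimum of the interval lengths achievable for $\theta$ in polynomial time is exactly $\gamma$, against the $2\gamma$ of (3).
- At the balance point, the guarantee in (3) is $(m/N^2)^{(2+o(1))m}$. It is NP-hard to tell prior DAGs on which this is essentially the truth from those on which $V(m)\ge(m/N^2)^{(3/2+\varepsilon)m}$.

The reduction uses the fact that an edit affects two nodes only if it is a reversal, and that reversals can be made incompatible in pairs. In a bipartite DAG, the matchings that can be reversed without creating cycles are the uniquely restricted matchings of Golumbic et al. (2001). Our construction is in the spirit of the reductions from independent sets to induced and semi-induced matchings in Chalermsook et al. (2013).

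### 3.3 The Normalising Constant and Sampling

At the robust decay, (2) locates $\log Z$ within $O(m)$. For $\gamma=0$ and sparse $\mathcal G_0$, it leaves the two sides of (3) a factor $(2+o(1))^m$ apart. We now show that only the constant in the exponent can be improved.

**Theorem 3.4.** *For every $\gamma\ge0$ there is a $c>0$ with the following property. Fix a schedule with $m/\log N\to\infty$, and consider LGE at the robust decay on prior DAGs with $N+o(N)$ arcs.*

1. *If $m\ge N^\delta$ for some $\delta>0$, no polynomial-time algorithm approximates $\log Z$ within $cm$ unless P = NP. For $\gamma=0$, the same holds for $\log V(m)$.*
2. *If $m\ge N^\delta$ for some $\delta>0$, no randomised polynomial-time algorithm samples from the prior within total variation distance $1/2$ unless NP = RP.*
3. *If $m/\log^2N\to\infty$ and Gap-ETH holds, no deterministic algorithm approximates $\log Z$ within $cm$ in time $e^{cm/\log N}N^{O(1)}$.*
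4. *For every large $N$ there is a prior DAG on which every Markov chain that has the prior as its stationary distribution, and changes at most $cm/\log N$ node pairs per step, has mixing time at least $e^{cm}$.*

*Proof.* See Appendix B. ∎

The last part needs no complexity assumption. The theorem includes both $w=1$ and the balance point, and it allows $m$ to be a fixed fraction of the arcs, as in the simulations of Scutari et al.

The difficulty comes from a trade-off between additions and deletions. Deleting an arc costs $\Theta(\log N)$ in log mass. Deleting a suitable set of $\Theta(m/\log N)$ arcs can make a constant fraction of all possible additions compatible with acyclicity, which gains $\Theta(m)$. In our construction the gain outweighs the cost, so a typical DAG from the prior omits a nearly smallest such set. Finding one is NP-hard.

Some growth of $m$ is necessary, as rejection sampling shows.

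**Proposition 3.5.** *At the robust decay, the prior can be sampled exactly in expected time $e^{m_w}N^{O(1)}$. With probability at least $3/4$, $Z$ can be estimated within a factor $1\pm\varepsilon$ in time $\varepsilon^{-2}e^{m_w}N^{O(1)}$.*

*Proof.* See Appendix A. ∎

Hence, both tasks take polynomial time when $m=O(\log N)$.

## 4 Discussion and Conclusions

We have studied how much the robustness guarantees of LGE can gain from looking at the structure of the prior DAG. Examining deletions halves the uncertainty about the robustness exponent, and gives a calibration rule whose guarantee is never weaker than that in (3). Improving on one half is NP-hard. The uncertainty due to the normalising constant stays exponential in $m$ for every polynomial-time method, unless P = NP.

These are worst-case, asymptotic statements about the prior. They do not affect the cost of a step of greedy search or of a Metropolis sampler at a fixed decay, in which $Z$ cancels, and informative data may remove the bottleneck in Theorem 3.4. They do apply to computing absolute prior probabilities and to simulating from the prior, for example to check its calibration.

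Theorem 3.4 has three limitations. Firstly, our constant $c$ is very small, and we do not know the best one. Secondly, its prior DAGs are sparse but have a few nodes of large in-degree, unlike those in Theorem 3.3. Thirdly, the exponents in part 3 and in Proposition 3.5 differ by a factor $\log N$, so the complexity is open for $m$ between $\log N$ and $\log^2N$.

# Supplementary Material

## A Proofs of Lemma 3.1, Theorems 3.2 and 3.3, and Proposition 3.5

**Proof of Lemma 3.1.** By the definition of $\psi$, $V(m)=\sup_q q^\mu/Z$. Taking $\lambda=\mu$ and using $Z\le e^\lambda$ gives the lower bound. Since $P-|A_0|\ge P/2$ and $1+q\ge e^{q/2}$ on $[0,1]$, (2) also gives

$$Z\ge e^{\lambda/8}.\tag{4}$$

The function $q^\mu e^{-\lambda/8}$ is largest at $\lambda=8\mu$, where it equals $8^\mu e^{-\varphi(\mu)}$. Finally, $m\le\mu\le(1+2\gamma)m$, so $-\log V(m)=\mu\log(N^2/m)+O(m)$, and $\log(N^2/m)\ge\log N$. ∎

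**Proof of Theorem 3.2.** *Computation.* For each node $v$ and each feasible $j\le r$, find the largest value of $f_v$ over the sets obtained by removing $j$ parents of $v$. This takes $N^{r+O(1)}$ time, since $f_v$ is computable in polynomial time. Allocating at most $m$ deletions among the nodes is then a knapsack problem, which dynamic programming solves in $O(Nmr)$ steps.

*Lower bound.* Take a DAG attaining $\ell_r$, with $j\le m$ deletions. At least $N/2$ nodes keep all their parents, and they span at least $m$ pairs. Edit $m-j$ of these pairs: delete the arc if there is one, and otherwise add an arc that follows a fixed topological order of $\mathcal G_0$. The result is a DAG at SHD $m$. Its SID is no smaller, because only terms $f_v$ that were zero have changed.

*Upper bound.* Let $\mathcal G$ be at SHD $m$. Each edit inserts at most one arc and removes at most one. Hence at most $m$ nodes gain a parent, and at most $m/r$ nodes lose more than $r$ parents. Together, these nodes contribute at most $(1+1/r)m(N-1)$ to SID. Every other node only loses parents, at most $r$ of them. Applying just those deletions to $\mathcal G_0$ gives a DAG allowed in the definition of $\ell_r$, so the other nodes contribute at most $\ell_rm(N-1)$.

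The interval for $\theta$ now follows from Lemma 3.1 with $r\ge2\gamma/\varepsilon$. Since $\mu\le\hat\mu$, at $\lambda=\hat\mu$ every DAG at SHD $m$ has probability at least $q^{\hat\mu}e^{-\lambda}=e^{-\varphi(\hat\mu)}$. ∎

**Proof of Theorem 3.3.** Put $\varepsilon_1=\varepsilon/(5\gamma)$. Take an instance $(\Gamma,k)$ of (H1) with ratio $\varepsilon_1$, and let $M=\lceil(\Delta+1)/\varepsilon_1\rceil$. Choose a large $N$, polynomial in $n$, with $m\ge kM$. Replace $\Gamma$ by $\lceil m/(kM)\rceil$ disjoint copies of itself, and scale $n$ and $k$ accordingly. Then

$$m\le kM\le2m,\qquad n\le(\Delta+1)k\le2\varepsilon_1m.$$

*The prior DAG.* There are $n+2$ *hubs*: $h$, $h'$, and $c_i$ for each vertex $i$ of $\Gamma$. For each $i$ there are $M$ *pairs of class $i$*. Such a pair consists of two new nodes $u,v$ with the arcs

$$u\to v,\qquad h\to u,\qquad h'\to v,\qquad u\to c_i,\qquad c_j\to v\ \text{ for each neighbour } j \text{ of } i.$$

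All the remaining nodes are *leaves*, with parents $h$ and $h'$. There are $N-O(m)=N-o(N)$ leaves. The graph is acyclic, and its in-degrees are at most $\max\{M,\Delta+2\}$.

*If $\alpha\ge k$.* Let $J$ be an independent set of size $k$, and reverse $u\to v$ in exactly $m$ pairs whose classes are in $J$. The result is acyclic, because the following is a topological order:

1. $h$, $h'$, and then the nodes $u$ of the pairs that were not reversed;
2. the hubs $c_j$ with $j\notin J$;
3. the nodes $v$ whose classes are in $J$;
4. the nodes $u$ of the reversed pairs;
5. the hubs $c_i$ with $i\in J$;
6. the remaining nodes $v$ and the leaves.

Consider a reversed pair and a leaf $z$. The new parent set of $v$ contains neither $u$ nor $h$, so it leaves open the path $v\leftarrow u\leftarrow h\to z$ of $\mathcal G_0$. The new parent set of $u$ is $\{h,v\}$, which opens $u\to v\leftarrow h'\to z$. Hence $2m$ nodes have $N-o(N)$ errors each, and $\psi\ge2-o(1)$.

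*If $\alpha\le\varepsilon_1k$.* Let $\mathcal G$ be any DAG at SHD $m$. Call each pair and each leaf a *unit*; every arc of $\mathcal G_0$ meets exactly one unit. Charge a deletion or a reversal to the unit that its arc meets, and an addition to the unit containing its head, if any. The parent sets in a unit are changed only by edits charged to that unit.

Call a pair *clean* if the only edit charged to it is the reversal of $u\to v$. A clean pair has two changed parent sets. In every other unit, the number of changed parent sets is at most the number of edits charged to it.

Two clean pairs $(u,v)$ and $(u',v')$ of adjacent classes $i$ and $j$ would create the cycle

$$v\to u\to c_i\to v'\to u'\to c_j\to v.$$

So the classes of the clean pairs form an independent set, and there are at most $\varepsilon_1kM\le2\varepsilon_1m$ clean pairs. Including the hubs, at most $m+2\varepsilon_1m+n+2$ parent sets change. By (1), $\psi\le1+4\varepsilon_1+o(1)$.

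Lemma 3.1 converts the two bounds on $\psi$ into the stated bounds on $\theta$. ∎

**Proof of Proposition 3.5.** Independently for each node pair, keep its state in $\mathcal G_0$ with probability $1/(1+2q)$, and choose each of the other two states with probability $q/(1+2q)$. Reject the result if it has a cycle. Otherwise, accept it with probability $q^{\gamma\mathsf{SID}/(N-1)}$. An accepted graph follows the prior. The acceptance probability is $Z/(1+2q)^P\ge e^{-m_w}$, since $Z\ge1$. By Chebyshev's inequality, $O(\varepsilon^{-2}e^{m_w})$ trials estimate it within a factor $1\pm\varepsilon$. ∎

## B Proof of Theorem 3.4

We encode a graph $\Gamma$ in a small part of $\mathcal G_0$, and show that $Z$ is close to a power of $q$ determined by $\tau$, times a factor that does not depend on $\Gamma$. Deducing hardness and slow mixing from the configurations that dominate a partition function is a standard strategy (see, for instance, Dyer et al., 2002). The cut problem in Lemma B.1 is a skew multicut in a DAG, whose NP-hardness is due to Kratsch et al. (2015). We give a direct reduction that preserves the gap in (H2).

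### B.1 The Prior DAG

Take $\Delta$ and $\eta$ from (H2), and set

$$\Lambda=\max\{40,1+2\gamma\},\qquad b=\max\{1,\lceil4\gamma\Delta/\eta\rceil\},\qquad c_1=e^{-4\Lambda}/3456,$$

$$B=\left\lceil\frac{6\Lambda m}{\log N}\right\rceil,\qquad n^*=\left\lfloor\frac{c_1m}{4(b+\gamma)\Delta\log N}\right\rfloor .$$

All the estimates below are uniform in $\Gamma$ and over $m/3\le\lambda\le\Lambda m$, a range that includes the robust decay. Writing $a=-\log q$, in this range we have

$$qN\le\Lambda,\qquad \tfrac12\log N\le a\le2\log N.$$

Let $\Gamma$ have vertices $1,\dots,n$ with $n\le n^*$, maximum degree at most $\Delta$, and $g\ge1$ edges. Since $g+\tau\le\Delta n$,

$$(b+\gamma)(g+\tau)\,a\le c_1m/2,\qquad \gamma(g+\tau)\le b\eta n/4.\tag{5}$$

A *bundle* of width $j$ from one node to another consists of $j$ directed paths of length two, each through its own new middle node. The *core* of $\mathcal G_0$ is built as follows, where a *link* $\Rightarrow$ is a bundle of width $b$.

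- There are nodes $s_1,\dots,s_5,t_1,\dots,t_5$, with a *wide bundle* of width $B$ from $s_i$ to $t_j$ whenever $i\le j$.
- Each vertex $v$ of $\Gamma$ has two nodes $x_v,y_v$ and owns the three links $s_3\Rightarrow x_v\Rightarrow y_v\Rightarrow t_3$.
- Each edge $uv$ of $\Gamma$, with $u<v$, has a node $z_{uv}$ and owns the four links $s_5\Rightarrow z_{uv}\Rightarrow t_1$ and $y_u\Rightarrow z_{uv}\Rightarrow x_v$.

The core is acyclic because $u<v$. The vertices and edges of $\Gamma$ account for at most $5b\Delta n\le5B$ nodes. We pad the core with isolated nodes to exactly $K=20B+10=O(m/\log N)$ nodes. It has at most $2K$ arcs.

The other nodes are *leaves*. Split them as evenly as possible into ten sets $I_1,\dots,I_5,O_1,\dots,O_5$, each of size at least $N/11$. Add an arc from every node of $I_i$ to $s_i$, and from $t_j$ to every node of $O_j$. The resulting $\mathcal G_0$ is a DAG with $N+o(N)$ arcs. Its only directed paths between leaves go from $I_i$ to $O_j$, and they exist exactly when

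$$i\le j\qquad\text{or}\qquad(i,j)\in\{(3,1),(5,1),(5,3)\}.\tag{6}$$

A set $F$ of links is a *cut* if it meets every path of links from $s_3$ to $t_1$, from $s_5$ to $t_1$ and from $s_5$ to $t_3$. For any set $F$ of links, let $C(F)$ contain the vertices that own a link in $F$, and the smaller endpoint of each edge that owns at least two links in $F$.

**Lemma B.1.** *If $F$ is a cut, then $C(F)$ is a vertex cover and $|C(F)|\le|F|-g$. Conversely, for every vertex cover $C$ there is a set $F$ of $g+|C|$ links with $C(F)=C$ whose removal leaves no directed path in the core from $s_i$ to $t_j$ with $i>j$.*

*Proof.* For each edge $uv$, a cut contains $s_5\Rightarrow z_{uv}$ or $z_{uv}\Rightarrow t_1$. This gives the bound on $|C(F)|$. An edge that owns at least two links in $F$ is covered by definition. If its only link in $F$ is $s_5\Rightarrow z_{uv}$, the path $s_3\Rightarrow x_u\Rightarrow y_u\Rightarrow z_{uv}\Rightarrow t_1$ forces $u\in C(F)$. If it is $z_{uv}\Rightarrow t_1$, the path $s_5\Rightarrow z_{uv}\Rightarrow x_v\Rightarrow y_v\Rightarrow t_3$ forces $v\in C(F)$.

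For the converse, give $s_i$ and $t_i$ level $i$, and proceed as follows.

- If $v\notin C$, give $x_v$ and $y_v$ level $3$.
- If $v\in C$, give $x_v$ level $5$ and $y_v$ level $1$, and put $x_v\Rightarrow y_v$ in $F$.
- For an edge $uv$ with $u<v$ and $u\in C$, give $z_{uv}$ level $1$ and put $s_5\Rightarrow z_{uv}$ in $F$.
- For any other edge $uv$ with $u<v$, we have $v\in C$. Give $z_{uv}$ level $5$ and put $z_{uv}\Rightarrow t_1$ in $F$.

Then $|F|=g+|C|$ and $C(F)=C$, and the level does not decrease along any remaining bundle. ∎

### B.2 Arcs Between Leaves

If $\gamma>0$, call an arc between two leaves *admissible* unless its head is an ancestor of its tail in $\mathcal G_0$. If $\gamma=0$, call every arc between leaves admissible. For a family $\mathcal F$ of DAGs on the leaves, write $W(\mathcal F)=\sum_{H\in\mathcal F}q^{|H|}$, where $|H|$ is the number of arcs of $H$.

Let $\mathcal H$ be the family of DAGs on the leaves that use only admissible arcs and contain no directed path from $O_j$ to $I_i$ with $i\le j$. Put $W=W(\mathcal H)\ge1$. By (6), $W$ does not depend on $\Gamma$. For $j\le4$, let $\mathcal H_j$ consist of the members of $\mathcal H$ with no arc from $O_j$ to $I_{j+1}$.

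**Lemma B.2.** $W(\mathcal H_j)\le e^{-c_1m}W$.

*Proof.* Let $M$ be a matching of arcs from $O_j$ to $I_{j+1}$. Its arcs are admissible by (6). Let $\mathcal H_j^M$ consist of the members of $\mathcal H_j$ in which all endpoints of $M$ are isolated. The family $\mathcal H_j$ is closed under deleting arcs, and at most $4N|M|$ possible arcs meet those endpoints. Therefore

$$W(\mathcal H_j)\le(1+q)^{4N|M|}\,W(\mathcal H_j^M)\le e^{4\Lambda|M|}\,W(\mathcal H_j^M).$$

For $H\in\mathcal H_j^M$, the graph $H\cup M$ belongs to $\mathcal H$, since each arc of $M$ forms a component of its own. It also determines both $M$ and $H$. With $q'=qe^{-4\Lambda}$, it follows that

$$W\ge W(\mathcal H_j)\sum_M(q')^{|M|}.$$

Let $p=\lceil N/24\rceil$, and go through $p$ fixed nodes of $O_j$ in turn. Each can be left unmatched, or matched to one of at least $p$ unused nodes of $I_{j+1}$. As $pq'\le1$, the sum is at least

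$$(1+pq')^p\ge\exp(p^2q'/2)\ge\exp(\lambda e^{-4\Lambda}/1152)\ge e^{c_1m}.\qquad∎$$

For an arbitrary DAG $\mathcal G$, let $D$ be the set of leaves whose arc in $\mathcal G_0$ is deleted or reversed in $\mathcal G$. Let $H(\mathcal G)$ be the DAG on the leaves formed by the admissible arcs of $\mathcal G$ with both endpoints outside $D$. The next lemma shows that only $H(\mathcal G)$ and the number of lost core arcs matter.

**Lemma B.3.** *Let $\mathcal F$ be a family of DAGs on the leaves, and let $L\ge0$. The DAGs $\mathcal G$ that have $H(\mathcal G)\in\mathcal F$ and lack at least $L$ core arcs of $\mathcal G_0$ have total mass at most $e^{o(m)}q^LW(\mathcal F)$.*

*Proof.* Such a DAG is determined by four choices, which involve disjoint sets of edits. We bound the sum over each choice, ignoring acyclicity.

1. *The states of the core arcs of $\mathcal G_0$.* There are at most $3^{2K}=e^{o(m)}$ choices, each contributing a factor of at most $q^L$.

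2. *The set $D$, the states of its arcs, and the additions that meet $D$ or the core.* These contribute at most
$$\sum_D(2q)^{|D|}(1+q)^{2N(|D|+K)}\le\exp(2\Lambda e^{2\Lambda}+2\Lambda K)=e^{o(m)}.$$

3. *The inadmissible arcs between leaves outside $D$,* which exist only if $\gamma>0$. The head $v$ of such an arc lies in some $I_i$, and its tail is a descendant of $s_i$ in $\mathcal G_0$. Since $s_i$ lies on a directed path from $v$ to every node of $O_5$, all of those nodes are errors for $v$. The SID term of $v$ therefore contributes a factor of at most $q^{\gamma/11}$. Summing over the inadmissible parents of each leaf gives at most
$$\left[1+q^{\gamma/11}\{(1+q)^N-1\}\right]^N\le\exp\left(q^{\gamma/11}\,qN^2e^{\Lambda}\right)=e^{o(m)}.$$

4. *The graph $H(\mathcal G)$.* This contributes at most $W(\mathcal F)$.

The SID terms that we have not used contribute factors of at most $1$. ∎

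### B.3 The DAGs That Dominate the Prior

A bundle is *broken* in $\mathcal G$ if each of its paths has an arc that is not in $\mathcal G$. Write $C(\mathcal G)=C(F)$, where $F$ is the set of broken links. Call $\mathcal G$ *typical* if $C(\mathcal G)$ is a vertex cover of size less than $\tau+\eta n/2$. Finally, let $Y=Wq^{(b+\gamma)(g+\tau)}$.

**Proposition B.4.**

1. *For each minimum vertex cover $C$, the DAGs with $C(\mathcal G)=C$ have total mass at least $Y$.*
2. *$Y\le Z\le e^{o(m)}Wq^{b(g+\tau)}$.*
3. *If $n\ge n^*/2$, the DAGs that are not typical have total mass at most $e^{-c_2m}Y$, where $c_2>0$ depends only on $\gamma$.*

*Proof.* For part 1, take the set $F$ that Lemma B.1 associates with $C$. Delete the $b$ final arcs of every link in $F$, and add any $H\in\mathcal H$. The core and $H$ are each acyclic. A cycle would therefore alternate between core segments from some $s_i$ to some $t_j$, for which $i\le j$, and leaf segments from $O_j$ to some $I_{i'}$, for which $j<i'$. The index would increase strictly around the cycle, which is impossible.

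The result is thus a DAG, at SHD $b|F|+|H|$. If $\gamma>0$, the leaves keep their parents and gain only non-descendants, so they have no errors by (1). At most $|F|$ other parent sets change. The mass of the DAG is therefore at least $q^{(b+\gamma)|F|+|H|}$. Summing over $H$ proves part 1 and the lower bound in part 2.

For the upper bounds, we divide all DAGs into three groups.

*Some wide bundle is broken.* At least $B$ core arcs are then missing. Every family $\mathcal F$ has $W(\mathcal F)\le e^\lambda$, and $q^B\le e^{-3\Lambda m}$. By Lemma B.3, this group has mass at most $e^{o(m)-2\Lambda m}\le e^{-c_1m}W$.

In the other two groups no wide bundle is broken. Then $H(\mathcal G)\in\mathcal H$, because a path in $H(\mathcal G)$ from $O_j$ to $I_i$ with $i\le j$ would close a cycle through $s_i$ and $t_j$.

*$H(\mathcal G)\in\mathcal H_j$ for some $j\le4$.* By Lemmas B.2 and B.3, this group has mass at most $e^{o(m)-c_1m}W$.

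*$H(\mathcal G)$ has an arc from $O_j$ to $I_{j+1}$ for every $j\le4$.* Then $\mathcal G$ has a directed path that visits $t_1,s_2,t_2,s_3,t_3,s_4,t_4,s_5$ in this order. By acyclicity, the broken links form a cut. By Lemma B.1, $C(\mathcal G)$ is a vertex cover and at least $b(g+|C(\mathcal G)|)$ core arcs are missing. For any $\sigma\ge0$, Lemma B.3 then bounds the mass of the members of this group with $|C(\mathcal G)|\ge\tau+\sigma$ by

$$e^{o(m)}Wq^{b(g+\tau+\sigma)}.\tag{7}$$

By (5), $Y\ge e^{-c_1m/2}W$, so the first two groups have mass at most $e^{o(m)-c_1m/2}Y$. Part 2 follows from (7) with $\sigma=0$. With $\sigma=\eta n/2$, the second inequality in (5) bounds (7) by $e^{o(m)}q^{b\eta n/4}Y$. If $n\ge n^*/2$, then $na=\Omega(m)$, which proves part 3. ∎

### B.4 Completing the Proof

Let $(\Gamma,k)$ be an instance of (H2) with $n_0$ vertices and at least one edge. For parts 1 and 2, choose a large $N$, polynomial in $n_0$, with $n^*\ge n_0$. This is possible because $m\ge N^\delta$. Replace $\Gamma$ by $\lfloor n^*/n_0\rfloor$ disjoint copies and scale $k$ accordingly. Then $n^*/2\le n\le n^*$, so $m/a=\Theta(n)$.

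**Part 1.** Let $Z_\Gamma$ be the normalising constant for $\Gamma$, and $Z_\circ$ that for a single edge, with the same $N$ and $m$. Both constructions have the same $W$. Since $a=o(m)$, Proposition B.4 gives $\log Z_\circ=\log W+o(m)$. Applying it to $\Gamma$ as well and using (5),

$$\tau-o(n)\ \le\ \frac{\log Z_\circ-\log Z_\Gamma}{ba}-g\ \le\ \tau+\frac{\eta n}{4}+o(n).$$

For small enough $c$, errors of $cm$ in the two logarithms move the middle expression by at most $\eta n/4$. The computed value is then at most $k+\eta n/2+o(n)$ if $\tau\le k$, and at least $k+3\eta n/4-o(n)$ if $\tau\ge k+\eta n$. Two calls to the approximation algorithm therefore decide (H2).

Now let $\gamma=0$, so that $b=1$ and $V(m)=\sup_qq^m/Z$. Put $\xi=\lambda/m$. By (4) and Lemma 3.1,

$$\frac{q^m}{Z}\le\left(\xi e^{1-\xi/8}\right)^me^{-\varphi(m)}\le\left(\xi e^{1-\xi/8}\right)^mV(m).$$

The base is below $0.9$ when $\xi\le1/3$ or $\xi\ge40$. So the supremum can be restricted to $m/3\le\lambda\le40m$, where our estimates are uniform. In that range, $a=a_0+O(1)$ with $a_0=\log(N^2/m)$. As $n=o(m)$, Proposition B.4 gives $\log Z_\circ-\log Z_\Gamma=(g+\tau)a_0+o(m)$ throughout the range. Taking suprema,

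$$\log V_\Gamma(m)-\log V_\circ(m)=(g+\tau)a_0+o(m),$$

and two calls again decide (H2).

**Part 2.** By Proposition B.4, a draw from the prior is typical with probability $1-o(1)$. Run the sampler, and accept if $C(\mathcal G)$ is a vertex cover of size less than $k+\eta n$. This happens with probability at least $1/2-o(1)$ if $\tau\le k$, and never if $\tau\ge k+\eta n$. Hence NP = RP.

**Part 3.** Use the reduction for $\log Z$ with the least $N$ for which $n^*\ge n_0$. Since $m(N)\le2m(N-1)$, we have $m/\log N=O(n_0)$, with a constant that depends only on $\gamma$. Since $m/\log^2N\to\infty$, we also have $\log N=o(n_0)$. The assumed algorithm would decide (H2) in time $\exp\{O(cn_0)+o(n_0)\}$, which contradicts Gap-ETH for small enough $c$.

**Part 4.** Let $\nu=\lfloor n^*/2\rfloor$. We use a bipartite graph $\Gamma$ with sides $U$ and $U'$ of size $\nu$ that is a union of $20$ perfect matchings, and in which any two sets of at least $\nu/4$ vertices on opposite sides are joined by an edge. Such a graph exists, because independent random matchings fail with probability at most $4^\nu(3/4)^{20\nu/4}<1$. Here $\tau=\nu$, and both sides are minimum vertex covers.

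Let $X(\mathcal G)=|U\setminus C(\mathcal G)|$. If $\mathcal G$ is typical, the complement of $C(\mathcal G)$ is an independent set of more than $7\nu/8$ vertices, as $\eta\le1/8$. It has fewer than $\nu/4$ vertices on one of the two sides. Hence

$$X(\mathcal G)<\nu/4\qquad\text{or}\qquad X(\mathcal G)>5\nu/8.$$

Changing one node pair affects at most one link, and so changes $X$ by at most $1$. Choose $c$ so that $cm/\log N\le3\nu/8$. Any step of the chain between the sets $\{X\le\nu/2\}$ and $\{X>\nu/2\}$ must then start or end at a DAG that is not typical.

By Proposition B.4, each of the two sets has probability at least $Y/Z$, while the stationary flow from either set to the other is at most $2e^{-c_2m}Y/Z$. The less probable set thus has bottleneck ratio $\Phi\le2e^{-c_2m}$. The mixing time is at least $1/(4\Phi)$ (Levin and Peres, 2017, Section 7.2), which exceeds $e^{cm}$ for $c<c_2$ and large $N$. ∎
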